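# Strong convergence of a projected conjugate gradient algorithm for twice continuously differentiable functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wan and Deng proved that their modified projected Polak–Ribière–Polyak (PRP) method satisfies $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz continuous near it. We show that if, in addition, the objective $f$ is $C^2$ near each stationary accumulation point of the iterates, then
$$\|g_k\|^2\le C\,(f(x_k)-f_\infty)\quad\text{for all }k,$$
where $f_\infty=\lim f(x_k)$ and $C$ depends on the run. In particular, $\|g_k\|\to0$. This holds in every dimension and for all admissible parameters, with no change to the algorithm. The additional hypothesis cannot be dropped: in each dimension $n\ge2$ there is a coercive, everywhere twice differentiable function with bounded Hessian on which the method has a nonstationary accumulation point.

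*2020 Mathematics subject classification:* primary 90C30; secondary 65K05, 90C26.

*Keywords and phrases:* PRP method, projected method, Armijo-type line search, strong convergence, geodesics.

## 1. Introduction

Conjugate gradient methods are widely used for the problem
$$\min f(x),\quad x\in\mathbb R^n,$$
where $f$ is continuously differentiable with gradient $g$. They generate iterates $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For nonconvex $f$, the usual global convergence statement is
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.1}$$
This allows nonstationary accumulation points. A method is *strongly convergent* if $\|g_k\|\to0$.

Powell [11] showed that the classical PRP method can fail to satisfy even (1.1). Zhang et al. [12] obtained (1.1) for a three-term PRP method with the Armijo-type condition
$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k^2\|d_k\|^2.\tag{1.2}$$
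Cheng [2] studied the projected direction
$$d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1}\tag{1.3}$$
with the PRP parameter. Huang et al. [6] combined (1.2) and (1.3) with a parameter of Dai–Liao type. Their main result [6, Theorem 3.5] is (1.1), for a bounded level set and a Lipschitz gradient.

The closest strong convergence results known to us concern other line searches. Grippo and Lucidi [4] prove it for the PRP method with trial steps proportional to $|g_k^Td_k|/\|d_k\|^2$ and an extra descent test. Li and Zhou [8] prove it for the three-term method with the standard Armijo condition in place of (1.2). Other guarantees rest on restart tests that control the direction [1, 9]. The algorithm of [6] has none of these safeguards.

Here we prove strong convergence of that algorithm, unchanged, under the assumptions of [6] and continuity of the Hessian near the stationary accumulation points. We also bound every gradient by the remaining decrease of $f$. No convexity, nondegeneracy or Łojasiewicz condition is used. A counterexample shows that the assumptions of [6] alone are insufficient, even if the Hessian exists everywhere and is bounded.

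The difficult case is $\|d_k\|/\|g_k\|\to\infty$. Short steps then follow geodesics of the level sets of $f$, moving both forwards and backwards along them. Near a stationary point these level sets resemble quadrics, and a first integral of the geodesic flow on a quadric becomes a Lyapunov function. Two ingredients come from geometry. Uniqueness and regularity of geodesics on $C^2$ submanifolds are due to Hartman [5] and Lange [7]. The first integrals are the classical ones of Joachimsthal and Uhlenbeck, in a resolvent form modelled on Moser [10]. We prove the versions that we need.

Section 2 recalls the algorithm. Section 3 proves the convergence theorem, and Section 4 gives the counterexample.

## 2. The modified projected PRP conjugate gradient algorithm

Let $P(g)=I-gg^T/\|g\|^2$ and $P_k=P(g_k)$. The directions of [6] are $d_0=-g_0$ and
$$d_k=-g_k+\frac{b_k}{D_k}P_kd_{k-1},\qquad b_k=g_k^T(y_{k-1}-ts_{k-1}),\tag{2.1}$$
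where
$$D_k=\begin{cases}\|g_{k-1}\|^2+tg_k^Td_{k-1}&\text{if }y_{k-1}^Td_{k-1}\ge0,\\ \|g_{k-1}\|^2&\text{otherwise.}\end{cases}$$
With $z_k=(g(x_k+\varepsilon_0d_k)-g_k)/\varepsilon_0$ and $t_k=|g_k^Td_k/d_k^Tz_k|$, the initial step length is
$$\alpha_k^{(0)}=\begin{cases}t_k&\text{if }d_k^Tz_k\ne0\text{ and }f(x_k+t_kd_k)<f(x_k)-\delta\|t_kd_k\|^2,\\1&\text{otherwise.}\end{cases}\tag{2.2}$$

**Algorithm 2.1** ([6, Algorithm 2.5], with zero tolerance).

*Step 0.* Fix $\varepsilon_0,\rho,\delta\in(0,1)$, $t\in[0,1)$ and $x_0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise form $d_k$ by (2.1).

*Step 2.* Let $\alpha_k$ be the largest of the numbers $\alpha_k^{(0)}\rho^j$, $j\ge0$, that satisfies (1.2).

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

We consider only infinite runs. Induction gives
$$g_k^Td_k=-\|g_k\|^2,\qquad D_k\ge(1-t)\|g_{k-1}\|^2,\tag{2.3}$$
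so the algorithm is well defined. We use the notation
$$h_k=\|g_k\|,\quad \sigma_k=\|s_k\|,\quad e_k=\frac{d_k}{\|d_k\|},\quad q_k=\frac{\|d_k\|}{h_k},\quad u_k=-g_k^Te_k=\frac{h_k}{q_k},\quad \tau_k=\frac{\sigma_k}{h_{k+1}}.$$

**Remark 2.2.** If $f$ is bounded below, then $f(x_k)$ decreases strictly to a limit $f_\infty$, and
$$\delta\sum_{i\ge k}\sigma_i^2\le f(x_k)-f_\infty.\tag{2.4}$$
In particular, $\sigma_k\to0$.

## 3. Global convergence

The first two assumptions are those of [6].

**Assumption 3.1.** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** The gradient is Lipschitz continuous, with constant $L\ge1$, on a neighbourhood of $\Omega$.

The letters $c,C$ denote positive constants that may change from line to line. "Late" means that the index is sufficiently large. Since $\sigma_k\to0$, we have $\|y_k\|\le L\sigma_k$ for late $k$. Put $K=(L+t)/(1-t)$. The two terms of $d_{k+1}$ are orthogonal, so (2.1) and (2.3) give
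$$q_{k+1}^2\le1+K^2\sigma_k^2/u_k^2\quad\text{for late }k.\tag{3.1}$$

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, the following hold.*

(i) *For each $Q$ there is $c>0$ such that $q_k\le Q$ implies $\sigma_k\ge ch_k$.*

(ii) *If $q_k\to\infty$, then $u_k/\sigma_k\to0$ and $\liminf_N N^{-1}\sum_{k<N}\tau_k^2\ge1/(4K^2)$.*

(iii) $\liminf h_k=0$.

*Proof.* (i) The directions with $q_k\le Q$ are bounded. For them $\|z_k\|\le C\|d_k\|$: use Assumption 3.2 if $d_k$ is short, and boundedness of $g$ on bounded sets otherwise. Hence $t_k\ge1/(CQ^2)$ whenever it is defined.

If $\alpha_k\notin\{t_k,1\}$, then $\alpha_k/\rho$ was rejected. Either that trial segment left the neighbourhood of $\Omega$, so that $\alpha_k\|d_k\|\ge c$, or the descent lemma gives $\alpha_k/\rho\ge1/((\delta+L/2)Q^2)$. Thus $\alpha_k\ge c$ in all cases, and $\|d_k\|\ge h_k$.

(ii) By (3.1), $\sigma_k/u_k\to\infty$ and $q_{k+1}\le2K\sigma_k/u_k$ for late $k$. The latter says that $u_k/u_{k+1}\le2K\tau_k$. Since $u_k\to0$, we have $\prod_{k_0\le k<N}2K\tau_k\ge1$ for a fixed late $k_0$ and all large $N$. Apply the arithmetic–geometric mean inequality.

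(iii) This follows from $\sigma_k\to0$ together with (i) or (ii). ∎

Thus the set $Z$ of stationary accumulation points of $\{x_k\}$ is nonempty and compact. Also, $\operatorname{dist}(x_k,Z)\to0$ along any subsequence on which $h_k\to0$.

**Assumption 3.4.** The function $f$ is $C^2$ on a neighbourhood of $Z$.

All three assumptions hold if $f\in C^2(\mathbb R^n)$ and $\Omega$ is bounded. They are in force in Lemmas 3.5–3.10. Fix a compact neighbourhood $\mathcal K$ of $Z$ on which $\nabla^2f$ is continuous and $\|\nabla^2f\|\le L$. Fix $\varepsilon>0$ so small that, for late $k$, the inequality $h_k\le2\varepsilon$ implies $B(x_k,\varepsilon)\subset\mathcal K$. For such $k$, (1.2) and Taylor's formula give
$$\kappa_k:=-e_k^T\nabla^2f(x_k)e_k\ge2\delta-2u_k/\sigma_k-o(1).\tag{3.2}$$

**Lemma 3.5.** *If $\liminf q_k<\infty$, then $h_k\le C\sigma_k$ for all $k$.*

*Proof.* Take $Q>\liminf q_k$ with $Q^2\ge1+16K^2/\delta^2$. We claim that $\sigma_k\le4u_k/\delta$ for all late $k$ with $q_k\le Q$. By (3.1) it then follows that $q_k\le Q$ for all late $k$, and Lemma 3.3(i) applies.

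Suppose that the claim fails along a subsequence. There $h_k\to0$ and $d_k\to0$ by Lemma 3.3(i), and $\kappa_k\ge3\delta/2-o(1)$ by (3.2). Moreover, $d_k^Tz_k=-(\kappa_k+o(1))\|d_k\|^2$. The trial length $\hat\sigma=t_k\|d_k\|$ therefore equals $u_k/(\kappa_k+o(1))$, and
$$f(x_k+t_kd_k)-f(x_k)=-\big(\tfrac32\kappa_k+o(1)\big)\hat\sigma^2<-\delta\hat\sigma^2.$$
So $t_k$ is accepted and $\sigma_k\le u_k/\delta$, a contradiction. ∎

### 3.1. Directions that become tangent to the level sets

In Lemmas 3.6–3.10 we suppose that $q_k\to\infty$. For late $k$ we then have $b_k\ne0$ and $\pi_k:=\|P_{k+1}e_k\|>0$. Choose signs $\varsigma_k=\pm1$ with $\varsigma_k=\varsigma_{k-1}\operatorname{sgn}b_k$, and set
$$v_k=\varsigma_k\frac{P_ke_k}{\|P_ke_k\|},\qquad T_k=\varsigma_k\sigma_k.$$
By (2.1),
$$\varsigma_ke_k=(1-q_k^{-2})^{1/2}v_k-\frac{\varsigma_kg_k}{q_kh_k},\qquad \pi_kv_{k+1}=\varsigma_kP_{k+1}e_k.\tag{3.3}$$
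For late $k$ with $h_k\le2\varepsilon$, (3.2) and Lemma 3.3(ii) give $g_{k+1}^Te_k=-u_k-(\kappa_k+o(1))\sigma_k\le-\delta\sigma_k$. Hence
$$-v_k^T\nabla^2f(x_k)v_k\ge\delta,\qquad1-\pi_k^2\ge\delta^2\tau_k^2,\qquad\tau_k\le1/\delta,\qquad h_k\le(1+L/\delta)h_{k+1}.\tag{3.4}$$

A *state* is a pair $X=(x,v)$ with $g(x)\ne0$, $\|v\|=1$ and $g(x)^Tv=0$. Write $X_k=(x_k,v_k)$. Geodesics of the level sets solve
$$x'=v,\qquad v'=\nu g(x),\qquad\nu=-\frac{v^T\nabla^2f(x)v}{\|g(x)\|^2}.\tag{3.5}$$
Solutions exist by Peano's theorem, and they remain states.

Starting from a late index $k_0$, we divide the run into *stages* $[k_j,k_{j+1}]$. Let $\ell\le1/(10L)$ be a small constant, and put $k=k_j$. If $h_k>\varepsilon$, the stage is a single step. Otherwise the stage is called *low*, and it ends at the first $m>k$ such that
$$\Big|\sum_{k\le i<m}T_i\Big|\ge\ell h_k\quad\text{or}\quad\sum_{k\le i<m}\sigma_i^2\ge\ell^2h_k^2.$$

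We study a low stage in *stage units*, replacing $f$ by $h_k^{-2}f(x_k+h_k\,\cdot)$. Steps and gradients are divided by $h_k$, while Hessians are unchanged. In these units $x_k=0$ and $h_k=1$. On the ball $\mathcal B=B(0,1/(2L))$ we have $\frac12\le\|g\|\le\frac32$ and $\|\nabla^2f\|\le L$. Put $\theta_i=T_k+\dots+T_{i-1}$ and $S=\sum_{k\le i<m}\sigma_i^2$.

**Lemma 3.6.** *In $\mathcal B$, the system (3.5) defines a flow $\Phi_s$, $|s|\le2\ell$, whose Lipschitz constant depends only on $L$. If $\ell$ is small enough, depending only on $L$, every late low stage is finite and has the following properties in stage units.*

(i) *For $k\le i<m$ we have $\|x_i\|\le2\ell$ and*
$$\|X_i-\Phi_{\theta_i}X_k\|\le C\sum_{k\le l<i}\sigma_l^2.$$
*The displayed bound also holds for $i=m$ if $S\le\ell^2$.*

(ii) *Let $\psi:\mathcal B\to\mathbb R^n$ be $C^1$ with Lipschitz constant $\vartheta$, and let $\omega$ be a vector-valued function of the state. If $\omega$ is bounded by $M$ and is $M$-Lipschitz, then for $l<m$,*
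$$\Big|\sum_{k\le i<l}\omega(X_i)^T(\psi(x_{i+1})-\psi(x_i))\Big|\le CM\vartheta.$$

*Proof.* For two solutions $(x,v)$ and $(\tilde x,\tilde v)$, put $w=v-\tilde v$ and $P=P(g(x))$. Then
$$(Pw)'=P'w-\tilde\nu P(g(\tilde x)-g(x)),\qquad\|w\|\le\|Pw\|+C\|x-\tilde x\|.$$
Gronwall's inequality for $\|Pw\|+\|x-\tilde x\|$ gives uniqueness and the Lipschitz bound.

(i) Suppose that $\|x_i\|\le2\ell$ and $\sigma_i\le\ell$. We have $1/q_i=o(\sigma_i)$ and $\|P_{i+1}g_i\|\le L\sigma_i$, so (3.3) gives
$$s_i=T_iv_i+o(\sigma_i^2),\qquad\pi_iv_{i+1}=P_{i+1}v_i+o(\sigma_i^2).\tag{3.6}$$
Let $(\hat x,\hat v)=\Phi_{T_i}X_i$. Then $\hat x-x_{i+1}=O(\sigma_i^2)$, and hence $g_{i+1}^T\hat v=O(\sigma_i^2)$. Along this arc $P_{i+1}g=O(\sigma_i)$, so $P_{i+1}(\hat v-v_i)=O(\sigma_i^2)$. Thus $\hat v=P_{i+1}v_i+O(\sigma_i^2)$. As $\hat v$ and $v_{i+1}$ are unit vectors,
$$X_{i+1}=\Phi_{T_i}X_i+O(\sigma_i^2).$$

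Consequently, $W_i=\Phi_{-\theta_i}X_i$ satisfies $\|W_{i+1}-W_i\|\le C\sigma_i^2$. If $C\ell^2\le\ell$, induction gives $\|W_i-X_k\|\le\ell$ and $\|x_i\|\le2\ell$ for $i<m$. All arcs used lie in $B(0,5\ell)\subset\mathcal B$. This proves (i). An infinite stage would have $h_i\ge\frac12$ for all $i\ge k$, contrary to Lemma 3.3(iii).

(ii) Define $\Gamma(\theta,W)=\int_0^\theta\omega^T\,d\psi$, integrating along $s\mapsto\Phi_sW$. Then $|\Gamma|\le CM\vartheta$. For two initial states, integration by parts gives
$$\Gamma(\theta,W)-\Gamma(\theta,\tilde W)=\int_0^\theta(\omega-\tilde\omega)^Td\psi+\big[\tilde\omega^T(\psi-\tilde\psi)\big]_0^\theta-\int_0^\theta(\psi-\tilde\psi)^Td\tilde\omega.$$
So $\Gamma$ is $CM\vartheta$-Lipschitz in $W$. Up to $O(M\vartheta\sigma_i^2)$, the $i$th summand in (ii) equals $\Gamma(\theta_{i+1},W_i)-\Gamma(\theta_i,W_i)$, and therefore also $\Gamma(\theta_{i+1},W_{i+1})-\Gamma(\theta_i,W_i)$. The sum telescopes. ∎

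In the original units, write
$$\bar x_j=x_{k_j},\quad r_j=h_{k_j},\quad S_j=\sum_{k_j\le i<k_{j+1}}\sigma_i^2,\quad\mu_j=\sum_{k_j\le i<k_{j+1}}\tau_i^2,\quad\mu(i,j)=\sum_{i\le l<j}\mu_l.$$
For late $j$, (3.4) and Lemma 3.6(i) give
$$\begin{gathered}h_i\le Cr_{j+1}\quad(k_j\le i\le k_{j+1}),\qquad r_{j+1}\le2r_j+L\sqrt{S_j},\qquad\|\bar x_{j+1}-\bar x_j\|\le Cr_{j+1},\\ \mu_j\le C,\qquad c\mu_jr_{j+1}^2\le S_j\le C\mu_jr_{j+1}^2.\end{gathered}\tag{3.7}$$
For the lower bound on $S_j$, note that either the last step has length at most $r_j$, and all gradient norms in the stage are comparable, or $r_{j+1}\le C\sqrt{S_j}$. For stages that are not low, (3.7) is immediate, and $r_{j+1}/r_j\to1$.

The next lemma uses the sign of the conjugacy parameter.

**Lemma 3.7.** *Consider a sequence of low stages with $j\to\infty$ and $\mu_j\to0$. In stage units, with $\varsigma=\operatorname{sgn}\theta_m$, we have $X_m=\Phi_{\varsigma\ell}X_k+o(1)$. Along the arc $s\mapsto\Phi_{\varsigma s}X_k$,*
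$$\frac{d}{ds}\|g\|^2\ge-o(1)\quad\text{uniformly for }0\le s\le\ell.$$

*Proof.* By (3.7), $S\to0$. Hence $\theta_m=\varsigma\ell+o(1)$, and the first assertion follows from Lemma 3.6(i).

Given $s$, let $i+1$ be the first index with $\varsigma\theta_{i+1}\ge\max\{s,2\sqrt S\}$. Then $k<i<m$, $\varsigma_i=\varsigma$ and $X_i=\Phi_{\varsigma s}X_k+o(1)$. Since $s_{i-1}=T_{i-1}(v_i+o(1))$ and $g_i^Tv_i=0$,
$$b_i=T_{i-1}\big(g_i^T\nabla^2f(x_i)v_i+o(1)\big).$$
But $\operatorname{sgn}b_i=\varsigma_i\varsigma_{i-1}$, so $\varsigma g_i^T\nabla^2f(x_i)v_i\ge-o(1)$. The derivative in question is $2\varsigma g^T\nabla^2f\,v$, and uniform continuity of the Hessian completes the proof. ∎

A diagonal argument now gives numbers $\lambda(R)\to0$, as $R\to\infty$, such that for each fixed $R$,
$$\mu_j\le1/R\ \Longrightarrow\ \log(r_{j+1}/r_j)\ge-\lambda(R)\qquad\text{for all late }j.\tag{3.8}$$

### 3.2. A Lyapunov function near a stationary point

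Fix $x^*\in Z$. Let $H^*=\nabla^2f(x^*)$ have distinct eigenvalues $\lambda_i$ and spectral projections $\Pi_i$. Choose a real polynomial $\varphi$ with $\varphi(\lambda_i)=0$ and $\varphi'(\lambda_i)=\lambda_i$ for all $i$. For symmetric $H$ with $\|H\|\le L$, put $G=(\zeta I-H)^{-1}$ and
$$\mathcal I(H,g,p)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=L+1}\varphi(\zeta)\big[(g^TGg)(p^THGp)-\zeta(g^TGp)^2\big]\,d\zeta.$$
This is a real polynomial, homogeneous of degree two in $g$ and in $p$. Taking residues gives
$$\mathcal I(H^*,g,p)=\sum_i\big[\|\Pi_ig\|^2\|\Pi_iH^*p\|^2-(g^T\Pi_iH^*p)^2\big].\tag{3.9}$$

Suppose that $g^Tp=0$ and $g^+=g+THp\ne0$. With $p^+=P(g^+)p$ and $\kappa=-p^THp$, we have the exact identity
$$\mathcal I(H,g^+,p^+)=\mathcal I(H,g,p)+T^2\kappa\Big(p^TH\varphi(H)p+\kappa\frac{(g^+)^T\varphi(H)g^+}{\|g^+\|^2}\Big).\tag{3.10}$$
To check it, write $A=g^TGg$, $B=g^TGp$ and $E=p^THGp$, and use $HG=\zeta G-I$. Replacing $g$ by $g^+$ changes $A$ and $B$ to
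$$A^+=A+2T\zeta B+T^2(\zeta E+\kappa),\qquad B^+=B+TE.$$
This adds $T^2\kappa E$ to $AE-\zeta B^2$. Next, $p^+=p+\gamma g^+$ with $\gamma=T\kappa/\|g^+\|^2$. Replacing $p$ by $p^+$ changes $B^+$ and $E$ to
$$B^++\gamma A^+,\qquad E+2\gamma\zeta B^++\gamma^2\zeta A^++\gamma^2\|g^+\|^2.$$
This adds a further $\gamma^2\|g^+\|^2A^+$. Integration against $\varphi$ gives (3.10).

For a low stage $j$, put $A_j=\mathcal I(\nabla^2f(\bar x_j),g_{k_j},v_{k_j})$, so that $|A_j|\le Cr_j^2$. We call $j$ an *anchor* for $x^*$ if
$$A_j\ge ar_j^2,\qquad a=\frac{\delta^3}{2nL}.$$

**Lemma 3.8.** *There are an integer $R_*$ and a ball $U_*$ centred at $x^*$ with the following property. If $j\ge R_*$, $\bar x_j\in U_*$ and $\mu(j,j+R_*)\le1/R_*$, then one of $j,\dots,j+R_*-1$ is an anchor.*

*Proof.* Otherwise there are $j_N\to\infty$ with $\bar x_{j_N}\to x^*$ and $\mu(j_N,j_N+N)\le1/N$, and with no anchor among these $N$ stages. Use the units of stage $j_N$, and subtract a constant from $f$. Along a subsequence, the rescaled functions converge in $C^2_{\rm loc}$ to a quadratic with Hessian $H^*$.

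By Lemma 3.7 and a diagonal argument, the stages $j_N,j_N+1,\dots$ converge to an infinite chain of consecutive geodesic arcs of this quadratic. Each arc has length at least $\ell$, and $\|g\|$ is nondecreasing along the chain. On each arc,
$$g'=H^*v,\qquad v'=\nu g,\qquad\nu=\kappa/\|g\|^2,\qquad\kappa=-v^TH^*v.$$
At the start of each arc, $\kappa\ge\delta$ by (3.4), and $\mathcal I(H^*,g,v)\le a\|g\|^2$.

Differentiation shows that Joachimsthal's integral $\kappa\|g\|^2$ is constant along the chain. So $\|g\|$ is bounded, and therefore converges. A subsequence of the arcs, viewed in the variables $(g,v)$, converges to an arc on which $\|g\|$ is constant. On this arc $\kappa\ge\delta$ and $\nu>0$ are constant, and $g''=\nu H^*g$.

Put $m_i=\|\Pi_ig\|^2$. If $\lambda_i=0$, then $\Pi_ig'=0$. Otherwise $m_i$ is a linear combination of $1$ and $\exp(\pm2s\sqrt{\nu\lambda_i})$. These exponentials are linearly independent and $\sum m_i$ is constant, so every $m_i$ is constant. The equations $m_i'=m_i''=0$ give
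$$g^T\Pi_ig'=0,\qquad\|\Pi_ig'\|^2=-\nu\lambda_im_i\le\nu Lm_i.$$
By (3.9) and $\|g'\|\ge\kappa$,
$$\mathcal I(H^*,g,v)\ge\sum_i\frac{\|\Pi_ig'\|^4}{\nu L}\ge\frac{\kappa^4}{n\nu L}\ge2a\|g\|^2.$$
This contradicts the inequality at the start of the arc. ∎

**Lemma 3.9.** *There is $c>0$ with the following property. For every $a'>0$ there is $\eta>0$ such that, if $\|\varphi(\nabla^2f(\bar x_j))\|\le\eta$ and $A_j\ge a'r_{j+1}^2$, then*
$$\log(A_{j+1}/A_j)\ge c\mu_j-o(1)\qquad\text{as }j\to\infty\text{ and }r_j\to0.$$

*Proof.* Work in stage units. The hypothesis and (3.7) bound $h_m$ and $A_j$ above and away from zero, and they bound $\sigma_{m-1}$. Let $H=\nabla^2f(x_k)$. The map $\psi(x)=g(x)-Hx$ has Lipschitz constant $o(1)$ on bounded sets.

Put $\bar A_i=\mathcal I(H,g_i,v_i)$ and $\Psi(g,v)=\mathcal I(H,g,P(g)v)$. For $k\le i<m-1$, (3.6) gives
$$g_{i+1}=g_i+T_iHv_i+\Delta_i+o(\sigma_i^2),\qquad\Delta_i=\psi(x_{i+1})-\psi(x_i)=o(\sigma_i).$$
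By (3.6), Taylor's formula and (3.10),
$$\pi_i^2\bar A_{i+1}=\Psi(g_{i+1},v_i)+o(\sigma_i^2)=\bar A_i+\nabla_g\Psi(g_i,v_i)^T\Delta_i+O(\eta\sigma_i^2)+o(\sigma_i^2).$$
By Lemma 3.6(ii), all partial sums of the terms containing $\Delta_i$ are $o(1)$.

For the last step, $g_m=g_{m-1}+T_{m-1}Hv_{m-1}+o(1)$. Hence (3.3) and (3.10) give
$$\pi_{m-1}^2\bar A_m=\bar A_{m-1}+O(\eta\sigma_{m-1}^2)+o(1).$$
It follows that, for $k<l\le m$,
$$\pi_{l-1}^2\bar A_l=A_j+\sum_{k\le i<l-1}(1-\pi_i^2)\bar A_{i+1}+O(\eta S)+o(1).$$

By (3.7), $S\le C\mu_jA_j/a'$ and $\mu_j\le C$. Choose $\eta$ so that the term $O(\eta S)$ has modulus at most $\frac14\min\{1,\delta^2\mu_j\}A_j$. Induction then gives $\bar A_l\ge A_j/2$ for all $l$. Taking $l=m$ and using (3.4), we obtain
$$\bar A_m\ge\big(1+\tfrac14\delta^2\mu_j-o(1)\big)A_j.$$
Finally, $A_{j+1}=\bar A_m+o(1)$, and $\mu_j$ is bounded. ∎

**Lemma 3.10.** *There are a ball $U\subset U_*\cap\mathcal K$ centred at $x^*$ and constants $c,C>0$ with the following property. For every $\gamma>0$ there is $\varepsilon_\gamma>0$ such that*
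$$\log(r_j/r_i)\ge c\mu(i,j)-\gamma(j-i)-C\tag{3.11}$$
*whenever $1/\varepsilon_\gamma\le i_0\le i\le j$, the index $i_0$ is an anchor, and $\bar x_l\in U$ and $r_l\le\varepsilon_\gamma$ for $i_0\le l\le j$.*

*Proof.* We choose a large $\Lambda$, then a small $\eta\le1$, and then $U$ so that $\|\nabla^2f-H^*\|\le\eta$ and $\|\varphi(\nabla^2f)\|\le\eta$ on $U$. The last requirement can be met because $\varphi(H^*)=0$. We may suppose that $\gamma$ is small. Until the last paragraph, constants without the subscript $\Lambda$ are independent of $\Lambda$, $\eta$ and $\gamma$.

Consider a *gap* $[j_0,j_2]$ in the permitted range: $j_0$ is an anchor, and there is no anchor strictly between $j_0$ and $j_2$. Define
$$Y_j=r_{j_0}^2+\sum_{j_0\le l<j}S_l.$$
For $j_0\le i\le j\le j_2$ we have
$$j-i\le C(1+\mu(i,j)),\qquad r_j^2\le CY_j.\tag{3.12}$$
The first bound follows from Lemma 3.8. If $j\le j_0+R_*$, the second follows by iterating $r_{l+1}\le2r_l+L\sqrt{S_l}$ from $j_0$. Otherwise some $l\in[j-R_*,j)$ has $\mu_l\ge R_*^{-2}$. Then $r_{l+1}^2\le CS_l$, and we iterate from $l+1$.

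Let $j_1$ be the first index of the gap with $Y_{j_1}\ge\Lambda Y_{j_0}$, or $j_1=j_2+1$ if there is none.

*Before $j_1$.* Here $r_j^2\le C\Lambda r_{j_0}^2$. Lemma 3.9 therefore applies, with $a'=a/(2C\Lambda)$, as long as $A_j\ge A_{j_0}/2$. For small $\gamma$, induction and (3.12) give
$$\log(A_j/A_{j_0})\ge c\mu(j_0,j)-\gamma(j-j_0)\ge\tfrac c2\mu(j_0,j)-\log2\qquad(j_0\le j<j_1).\tag{3.13}$$
Since $A_j/A_{j_0}\le C\Lambda$, this and (3.12) yield $j_1-j_0\le C\log\Lambda$. Also, $r_j^2\ge cr_{j_0}^2\ge cY_j/\Lambda$ for $j<j_1$.

*From $j_1$ onwards.* Let $w=\bar x_j-\bar x_{j_0}$. Then $\|H^*w\|\le r_j+r_{j_0}+\eta\|w\|$. Also, $|w^TH^*w|\le C\|H^*w\|^2$, even if $H^*$ is singular. We have $\delta(Y_j-r_{j_0}^2)\le f(\bar x_{j_0})-f(\bar x_j)$, so Taylor's formula gives
$$Y_j\le C_1\big(r_j^2+r_{j_0}^2+r_{j_0}\|w\|+\eta\|w\|^2\big).\tag{3.14}$$

We prove by induction that $Y_j\le2C_1r_j^2$ for $j_1\le j\le j_2$. Suppose that this holds for $j_1\le l<j$. For $j_1\le l<j-1$, (3.7) gives $Y_{l+1}-Y_l\ge c\mu_lY_{l+1}$, so $Y_l\le e^{-c\mu_l}Y_{l+1}$. By (3.12), summing a geometric series gives $\sum_{j_1\le l\le j}r_l\le C\sqrt{Y_j}$. There are at most $C\log\Lambda$ earlier terms, each at most $C\sqrt{Y_j}$. Hence
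$$\|w\|\le C\sum_{j_0<l\le j}r_l\le C\sqrt{Y_j}\log\Lambda.$$
As $r_{j_0}^2\le Y_j/\Lambda$, the last three terms in (3.14) contribute at most
$$C\big(\Lambda^{-1}+\Lambda^{-1/2}\log\Lambda+\eta\log^2\Lambda\big)Y_j.$$
This is at most $Y_j/2$ by the choice of $\Lambda$ and $\eta$, which completes the induction.

*The whole gap.* We now have $c_\Lambda Y_j\le r_j^2\le CY_j$ throughout the gap. By (3.7), $Y_l\le e^{-c_\Lambda\mu_l}Y_{l+1}$ there, and so
$$\log(r_j/r_i)\ge c_\Lambda\mu(i,j)-C_\Lambda\qquad(j_0\le i\le j\le j_2).\tag{3.15}$$
If $j_2$ is itself an anchor, we also have an estimate with no additive constant:
$$\log(A_{j_2}/A_{j_0})\ge c_\Lambda\mu(j_0,j_2)-\gamma(j_2-j_0).\tag{3.16}$$
For $j_2<j_1$ this is (3.13). Otherwise, taking $\Lambda\ge C^2$,
$$A_{j_2}/A_{j_0}\ge Y_{j_2}/(CY_{j_0})\ge(Y_{j_2}/Y_{j_0})^{1/2},$$
and (3.16) follows from the growth of $Y$.

To prove (3.11), split $[i,j]$ at its anchors. Apply (3.16) between consecutive anchors, where $A_l$ and $r_l^2$ are comparable, and apply (3.15) to the two end pieces. If $[i,j]$ contains no anchor, (3.15) alone applies. ∎

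### 3.3. The main theorem

**Theorem 3.11.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1. Under Assumptions 3.1 and 3.2, $\liminf\|g_k\|=0$. If Assumption 3.4 also holds, there is a constant $C$, depending on the run, such that*
$$\|g_k\|^2\le C\,(f(x_k)-f_\infty)\quad\text{for all }k.\tag{3.17}$$
*In that case $\lim\|g_k\|=0$, and every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* The first assertion is Lemma 3.3(iii). By Lemma 3.5 and (2.4), it remains to prove (3.17) when $q_k\to\infty$. In this case Lemma 3.3(ii) and $k_j\ge j$ give
$$\mu(0,j)\ge c_0j\quad\text{for late }j,\qquad c_0=1/(5K^2).$$

Choose finitely many balls $U$ from Lemma 3.10 whose concentric open balls of half the radius cover $Z$. Let $c,C$ serve in (3.11) for all of them. Fix an integer $R$, larger than all their numbers $R_*$, such that
$$\frac c2\Big(c_0-\frac1{R^2}\Big)-\frac{C+c}R-\lambda(R)>0.\tag{3.18}$$
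Group the stages into consecutive blocks of $R$. Call a block *calm* if its numbers $\mu_l$ sum to at most $1/R$, and *active* otherwise. An active block contains a stage $l$ with $\mu_l\ge R^{-2}$, and for this stage
$$r_{l+1}^2\le C_RS_l.\tag{3.19}$$

We claim that only finitely many blocks are calm. Suppose otherwise, and let the stages $i,\dots,j-1$ form a late maximal run of active blocks. By (3.7), (3.19) and $S_l\to0$,
$$\max_{i-R\le l\le j}r_l\to0\quad\text{as }i\to\infty.$$
So $\bar x_{i-R}$ lies in the half-size copy of one of the balls $U$, and $\bar x_{i-R},\dots,\bar x_i$ are within $o(1)$ of it. The preceding block is calm, so by Lemma 3.8 it contains an anchor for the centre of $U$.

For $i\le l\le l'\le j$ we have $l'-l\le R^2\mu(l,l')+2R$. Apply Lemma 3.10 with $\gamma=c/(2R^2)$. As long as $\bar x_i,\dots,\bar x_{l'}\in U$, it gives
$$\log(r_{l'}/r_l)\ge\tfrac c2\mu(l,l')-C-c.\tag{3.20}$$
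Summing a geometric series yields $\sum_{i\le l\le l'}r_l\le C_Rr_{l'}=o(1)$. If $l'<j$, (3.7) then gives $\|\bar x_{l'+1}-\bar x_i\|=o(1)$, and so $\bar x_{l'+1}\in U$. By induction the whole run stays in $U$. Thus (3.20) holds with $l=i$ and $l'=j$.

Now let $j$ be the end of a late calm block. Before $j$ there are at most $j/R$ active runs, and the calm blocks contribute at most $j/R^2$ to $\mu(0,j)$. Add (3.20) over the active runs and (3.8) over the stages of the calm blocks. This gives
$$\log r_j\ge\frac c2\Big(\mu(0,j)-\frac j{R^2}\Big)-\frac{(C+c)j}R-\lambda(R)j-O(1).$$
By (3.18) the right-hand side tends to infinity. This is impossible, since $g$ is bounded on $\Omega$, and the claim is proved.

Finally, let $k$ belong to a late stage $j$. All late blocks are active, so some $l$ with $j<l\le j+2R$ satisfies (3.19). By (3.7) and (2.4),
$$h_k^2\le C_Rr_{l+1}^2\le C_RS_l\le C_R(f(x_k)-f_\infty).$$
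Since $f(x_k)>f_\infty$, increasing the constant covers the finitely many remaining indices. ∎

**Remark 3.12.** The exponent in (3.17) is best possible. For $f(x)=\delta\|x\|^2/4$ and $x_0\ne0$, the run is infinite and $\|g_k\|^2=\delta(f(x_k)-f_\infty)$.

**Remark 3.13.** The accumulation points of a bounded sequence with $s_k\to0$ form a connected set. Hence, under Assumptions 3.1, 3.2 and 3.4, the whole sequence $\{x_k\}$ converges if $\Omega$ contains at most countably many stationary points.

## 4. A counterexample

We follow the familiar strategy of prescribing an orbit and then interpolating an objective, as in Powell [11] and, recently, Diao [3]. Their examples violate (1.1), which Algorithm 2.1 always satisfies. Our orbit must instead return to a stationary point infinitely often.

**Theorem 4.1.** *Let $n\ge2$, $\varepsilon_0,\rho,\delta\in(0,1)$ and $t\in[0,1)$. There are a point $x_0$ and a coercive function $f$, twice differentiable at every point of $\mathbb R^n$ and with bounded Hessian, for which Algorithm 2.1 has a nonstationary accumulation point. In particular, Assumptions 3.1 and 3.2 do not imply $\|g_k\|\to0$.*

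*Proof.* It suffices to treat $n=2$, since we may add the squares of the other coordinates. Write $x=(\xi,\zeta)$ and $F(x)=\xi^2\zeta$.

*Step 1: points and function values.* For each large integer $j$ we construct an excursion near the curve $F=j^{-3}$. Let $B$ and $M$ be large absolute constants. Let $w=w_j\le j^{-5}$ be sufficiently small, depending on $j$. The constants in $O_j(\cdot)$ may depend on $j$, $B$ and $M$.

Put $N=\lfloor(1-1/j)/(6w)\rfloor$, and let $a_k$ run through the following list:

- $N$ copies of $(4,4,-2)$;
- the entries $(4,4,-3,-4,2)$;
- $N$ copies of $(-4,-4,2)$;
- a final entry $-4$.

Before the final entry, the partial sums are distinct and nonnegative, and the last of them is $3$. Put $B_k=2B$ if $a_ka_{k+1}>0$, and $B_k=B$ otherwise, including for the final entry. Starting from $\xi=1/j$ and $c=j^{-3}$, define
$$\xi_{k+1}=\xi_k+a_kw,\qquad c_{k+1}=c_k-B_k|a_k|w^2,\qquad x_k=(\xi_k,c_k/\xi_k^2).$$
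Call the initial points of these steps *regular*, and assign them the values $f_k=c_k=j^{-3}+O_j(w)$. They satisfy $0<\zeta_k\le\xi_k$. The slope of step $k$ is
$$m_k=-\frac{2\zeta_k}{\xi_k}+\frac w{\xi_k^2}\big(-B_k\operatorname{sgn}a_k+O(1)\big),\tag{4.1}$$
with an absolute $O(1)$. So $|m_k|\le3$, and $B>40$ gives $\sigma_k^2<c_k-c_{k+1}$.

Prolong the final step along its line to the abscissa $1/j-j^{-2}/10$. Its endpoint is the *junction*
$$p_j=j^{-1}(1,1)+\tfrac1{10}j^{-2}(-1,2)+O_j(w),$$
to which we assign the value $j^{-3}-j^{-4}/2$. From $p_j$, step to the first point of excursion $j+1$. This step is $-j^{-2}((0.9,1.2)+o(1))$.

The steps into and out of $p_j$ have squared lengths asymptotic to $0.05j^{-4}$ and $2.25j^{-4}$. The corresponding decreases are asymptotic to $0.5j^{-4}$ and $2.5j^{-4}$. Start the sequence at $x_0=p_J$ with $J$ large. Then
$$f_{k+1}<f_k-\delta\sigma_k^2\quad\text{for all }k.\tag{4.2}$$
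Write $e_k=s_k/\sigma_k$.

*Step 2: approximate gradients.* At junctions put $\bar g_k=0$. At the first point of an excursion put $\omega_k=0$. At its later regular points put $\omega_k=2$ if $a_{k-1}a_k>0$, and $\omega_k=\omega_{k-1}-1$ otherwise. Then $\omega_k\in\{0,1,2\}$, and $\omega_k-\omega_{k-1}$ has the sign of $a_{k-1}a_k$. At regular points define
$$\bar g_k=\big(\|\nabla F(x_k)\|+M\omega_kw\big)\frac{(-m_k,1)}{\sqrt{1+m_k^2}},\qquad\bar b_k=\bar g_k^T(\bar g_k-\bar g_{k-1}-ts_{k-1}).$$
By (4.1), $\|\bar g_k-\nabla F(x_k)\|\le Cw$ with $C$ independent of $j$. We claim that at regular points
$$\bar g_k^Te_k=0,\qquad\bar g_k^Te_{k-1}<0,\qquad\bar b_k\,e_k^Te_{k-1}>0.\tag{4.3}$$

The first relation is clear. At the first point of an excursion, the directions of $e_{k-1}$, $e_k$ and $\bar g_k$ are close to those of $-(3,4)$, $(1,-2)$ and $(2,1)$, respectively. This gives the other two relations there.

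At a later regular point, $\bar g_k^Te_{k-1}$ has the sign of
$$-B_{k-1}+B_k\operatorname{sgn}(a_{k-1}a_k)+O(1)\le-B+O(1)<0,$$
because no three consecutive $a_k$ have the same sign. Also,
$$\bar b_k=\|\bar g_k\|\,w\,\big(M(\omega_k-\omega_{k-1})+O(1)\big)+O_j(w^2),$$
with an absolute $O(1)$. For large $M$ this has the sign of $a_{k-1}a_k$, which is also the sign of $e_k^Te_{k-1}$. So (4.3) holds. For small $w$ we also have $|\bar b_k|<\|\bar g_{k-1}\|^2/5$ at these points.

*Step 3: exact gradients.* We choose the $g_k$, one excursion at a time, so that (2.1) produces a positive multiple of $e_k$.

At a junction $x_k$, let $g_k$ range over a circle of small radius $\eta$ about the origin. For $k>0$ we then have $y_{k-1}^Td_{k-1}>0$, so $d_k$ depends continuously on $g_k$. As $g_k^Td_k<0$, the map $g_k\mapsto d_k/\|d_k\|$ is homotopic to $g_k\mapsto-g_k/\eta$, and is therefore onto the unit circle. Choose $g_k$ so that its image is $e_k$. For $k=0$, take $g_0=-\eta e_0$. As $\eta\to0$, we have $g_k\to0$, $d_k\to0$ and $u_k\to0$.

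At each regular point of the following excursion, seek $g_k=\bar g_k-ue_k$ with small $u>0$. By (4.3), $y_{k-1}^Td_{k-1}<0$, and so
$$d_k=-g_k+\frac{b_k}{u_{k-1}}P_ke_{k-1}.$$
In the plane, $d_k$ is parallel to $e_k$ exactly when $\bar g_k^Td_k=0$. This is the equation
$$u\,b_k\,e_k^TP_ke_{k-1}=u_{k-1}\|\bar g_k\|^2.$$
As $u,\eta\to0$, the factor $b_ke_k^TP_ke_{k-1}$ tends to $\bar b_ke_k^Te_{k-1}>0$. The intermediate value theorem gives a root
$$u=u_k\sim\frac{u_{k-1}\|\bar g_k\|^2}{\bar b_ke_k^Te_{k-1}}.$$
Since $g_k^Td_k<0$ and $g_k^Te_k<0$, the multiple is positive.

As $\eta\to0$, we thus have $u_k\to0$ and $\|d_k\|=h_k^2/u_k\to\infty$ at every regular point of this excursion. For consecutive regular points, $\|d_k\|/\|d_{k-1}\|$ tends to a limit below $1/5$. At regular points, put
$$x_k^+=x_k+\varepsilon_0d_k,\qquad g_k^+=g_k+\varepsilon_0h_k^2\sigma_k^{-1}e_k.$$
Now fix $\eta\le j^{-2}$ so small that the following hold.

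- At the junction $p_j$, we have $u_k\le\sigma_k$ and $\|d_k\|<j^{-2}/20$.
- At the regular points that follow it, $u_k\le w$ and $\|x_k^+\|\ge\max\{10,\|g_k^+\|\}$.
- The norms of any two points $x_k^+$ constructed so far differ by a factor of at least $4$.

*Step 4: interpolation.* Take balls of radius $w_j/3$ about the regular points, $j^{-2}/10$ about the junctions $p_j$, and $\|x_k^+\|/10$ about the points $x_k^+$. These balls are disjoint. Regular points in one excursion have abscissae at least $w_j$ apart, and different excursions are separated by the values of $F$. On the ball about $p_j$ we have $F=j^{-3}+O(j^{-4})$ and $\zeta-\xi>0.15j^{-2}$. Only excursions numbered $j+O(1)$ reach these values of $F$, and their balls lie in $\zeta-\xi\le O(j^{-5})$.

Let $F_0$ be smooth, equal to $F$ for $\|x\|\le3$ and to $\|x\|^2$ for $\|x\|\ge4$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. On each of our balls, add to $F_0$ the correspondingly rescaled cutoff multiplied by
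$$\begin{array}{ll}(g_k-\nabla F(x_k))^T(x-x_k)&\text{at a regular point},\\[2pt] f_k+g_k^T(x-x_k)+\dfrac{u_k}{2\sigma_k}\|x-x_k\|^2-F(x)&\text{at a junction},\\[6pt] (g_k^+-2x_k^+)^T(x-x_k^+)&\text{at }x_k^+.\end{array}$$
Call the result $f$.

On a ball of radius $r$, the added term and its first two derivatives are $O(r^2)$, $O(r)$ and $O(1)$, uniformly. On the ball about $x_k^+$ we have $f\ge\|x_k^+\|^2/2$, so $f$ is coercive.

The balls accumulate only on the segment $[0,1]\times\{0\}$, and $f$ is smooth off this segment. As the balls approach it, their radii are $o(\operatorname{dist})$, where $\operatorname{dist}$ is the distance to the segment. Hence $f-F=o(\operatorname{dist}^2)$ and $\nabla(f-F)=o(\operatorname{dist})$. So $f$ is twice differentiable on the segment too, and its Hessian is bounded on $\mathbb R^2$.

By construction, $f(x_k)=f_k$, $g(x_k)=g_k$ and $z_k=h_k^2\sigma_k^{-1}e_k$ for every $k$. Thus $t_k=\sigma_k/\|d_k\|$, and (4.2) shows that $t_k$ is accepted. The algorithm therefore generates the prescribed sequence. This sequence accumulates at $(1,0)$, where the gradient is $(0,1)$. ∎

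**Remark 4.2.** Dimension two is minimal. For $n=1$ we have $d_k=-g_k$, and Lemma 3.3(i) gives (3.17) under Assumptions 3.1 and 3.2 alone.

## 5. Conclusion

Under the assumptions of [6], the modified projected PRP method is strongly convergent whenever the objective is $C^2$ near its stationary accumulation points. Each squared gradient norm is then bounded by a constant times the remaining decrease of the objective. For $n\ge2$, continuity of the Hessian cannot be replaced by its existence and boundedness. The constant in (3.17) comes from a compactness argument, and we have not obtained a bound for it in terms of the problem data.
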